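# BREAKDOWN AND ASYMPTOTICS OF FULLY ITERATED REWEIGHTED ESTIMATORS OF MULTIVARIATE LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

A reweighting step discards the observations whose squared Mahalanobis distance exceeds a cut-off $c$ and computes the mean and covariance of the rest. We study the estimators obtained by repeating this step until nothing changes. For $c>k+2$, at a class of $k$-variate elliptical distributions containing the normal and $t$ distributions, they are asymptotically normal at rate $\sqrt n$ from any tight start, consistent or not. Our main result is their gross-error breakdown point at the normal model, when the start is a sufficiently inflated estimator with breakdown point $1/2$. It equals $\min\{1/2,\,b/(1+b)\}$, where $b=\sup_r\{cF_{k+2}(r)/r-F_k(r)\}$ and $F_k$ is the $\chi^2_k$ distribution function. We prove this for every cut-off if $k=1$ or $k$ is sufficiently large, and under an explicit numerical condition in the remaining dimensions. At the customary cut-off the breakdown point is asymptotically about $0.93/\sqrt k$, and it reaches $1/2$ at a cut-off asymptotic to $2k$.

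## 1. Introduction.

Suppose that $X_1,X_2,\ldots$ are independent observations in $\mathbb R^k$ from an elliptical density

$$f(x)=|\Sigma|^{-1/2}h\big((x-\mu)^\top\Sigma^{-1}(x-\mu)\big).\tag{1.1}$$

A standard way to estimate $(\mu,\Sigma)$ is to compute robust estimators $(M_n,V_n)$, to discard the observations whose squared Mahalanobis distance exceeds a cut-off $c$, and to take the mean and covariance of what remains [Rousseeuw and Leroy (1987)]. Under suitable conditions this preserves the breakdown point [Lopuhaä and Rousseeuw (1991)]. However, Lopuhaä (1999) showed that it also preserves a slow rate of convergence, as He and Portnoy (1992) had found for regression. For instance, the $n^{1/3}$ rate of the minimum volume ellipsoid [Davies (1992)] survives any fixed number of steps.

Lopuhaä (1999) also remarked that reweighting is one step towards a solution of M-estimating equations. This suggests taking all the steps. The danger is that robustness is lost on the way, since monotone M-estimators of scatter have breakdown point at most $1/(k+1)$ [Maronna (1976)]. Bounds that hold for each fixed number of steps do not settle the matter, because every step gives the outliers a new opportunity to move the estimate.

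The full iteration is widely used. For $k=1$ it is known as sigma clipping, and a variant underlies the BACON algorithm of Billor, Hadi and Velleman (2000). Hennig and Christlieb (2002) studied its fixed points as clusters and proved that it terminates. For regression, Hennig (2003) treated existence and consistency of the fixed points, finding the threshold $c>3$, and Johansen and Nielsen (2013) obtained expansions for the iteration from consistent starts. Hampel (1985) computed breakdown points of several univariate rejection rules. Related procedures are the concentration steps of Rousseeuw and Van Driessen (1999), which retain a fixed number of points, and the truncated likelihood estimators of Cuesta-Albertos, Matrán and Mayo-Iscar (2008), which attain rate $\sqrt n$ from the minimum volume ellipsoid. We are not aware of a determination of the breakdown point of fully iterated reweighting from a robust start, even for $k=1$.

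We first show that, for $c>k+2$ and under a regularity condition on $h$, full iteration does repair the rate and forgets the start (Theorem 3.1). If every step is made to retain slightly more than half of the sample, the finite sample breakdown point is preserved as well (Theorem 4.1).

Our main result, Theorem 6.1, concerns the iteration without this safeguard, at the normal model and from a sufficiently inflated robust start. It identifies a point mass at the center as the least favorable contamination, and so gives the exact breakdown point. For the usual cut-offs this is of order $k^{-1/2}$, between the values $1/(k+1)$ and $1/2$ that one might have expected. The result covers every cut-off for $k=1$ and for all $k\ge k_0$. For $2\le k<k_0$ it requires the inequalities (6.2). These hold at the usual cut-off for $k=2,5,10$, but they do not always hold, and we have not determined $k_0$. Theorem 4.2 gives upper and lower bounds for every dimension and every elliptical model.

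The difficulty is that the contamination can shift, stretch and rotate the ellipsoid of retained points, differently at every step. We construct a family of ellipsoids that no contamination up to the critical size can drive the iteration out of. This requires two inequalities for a normal distribution truncated to a noncentral ellipsoid, both exact at a centered ball. They are proved in Section 5.

## 2. Definitions.

Let $\Theta=\mathbb R^k\times\mathrm{PDS}(k)$, where $\mathrm{PDS}(k)$ denotes the positive definite symmetric matrices, and let $d^2(x,m,V)=(x-m)^\top V^{-1}(x-m)$. Fix $c>k$. Given a distribution $P$ and a start $(T_0,C_0)\in\Theta$, put

$$H_{j+1}=\{x: d^2(x,T_j,C_j)\le c\},\tag{2.1}$$

and let $T_{j+1}$ and $C_{j+1}$ be the mean and covariance of $P$ conditional on $H_{j+1}$. The iteration *degenerates*, and is stopped, if $P(H_{j+1})=0$ or $C_{j+1}$ is singular. Multiplying each $C_j$ by a fixed consistency factor merely changes $c$.

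For a sample we use the empirical measure $P_n$ and the start $(M_n,V_n)$. We then also allow a *floor* $\nu\in\{0,\ldots,n\}$. If fewer than $\nu$ observations satisfy (2.1), then $H_{j+1}$ consists of the $\nu$ observations with the smallest distances, with ties broken by index. The plain iteration has $\nu=0$.

The following lemma is a quantitative form of the termination result of Hennig and Christlieb (2002). Its proof is close to that for concentration steps. Write $q_j=P(H_j)$.

LEMMA 2.1. *If $j\ge1$ and $C_j$ is nonsingular, then*

$$q_{j+1}\ge(1-k/c)q_j,\qquad \frac{|C_{j+1}|}{q_{j+1}^{c-k}}\le\frac{|C_j|}{q_j^{c-k}}.$$

*The second inequality is strict unless $(T_{j+1},C_{j+1})=(T_j,C_j)$.*

PROOF. Put $d^2=d^2(\cdot,T_j,C_j)$. The set $H_{j+1}$ maximizes $\int_H(c-d^2)\,dP$ among the sets allowed by the floor, and $H_j$ gives the value $(c-k)q_j$. Hence

$$\operatorname{tr}(C_j^{-1}C_{j+1})+d^2(T_{j+1})\le c-(c-k)q_j/q_{j+1}.$$

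The left side is nonnegative, which gives the first inequality. Using $\log x\le x-1$ twice,

$$\log|C_j^{-1}C_{j+1}|\le(c-k)(1-q_j/q_{j+1})\le(c-k)\log(q_{j+1}/q_j).$$

Equality requires that $T_{j+1}=T_j$ and that all eigenvalues of $C_j^{-1}C_{j+1}$ equal 1. □

A sample has finitely many subsets, so the iteration either degenerates or becomes constant. We denote its last value by $(\hat T_n,\hat C_n)$.

The iteration commutes with affine maps. We therefore take $(\mu,\Sigma)=(0,I)$, write $P_0$ for the model distribution, and define

$$p_0(r)=P_0(\|X\|^2\le r),\qquad p_1(r)=\frac1k\int_{\|x\|^2\le r}\|x\|^2\,dP_0(x).$$

At the normal model, $p_0=F_k$ and $p_1=F_{k+2}$. We will repeatedly use the following fact.

(K) Ellipsoids with volume bounded above and $P_0$-probability bounded below have their centers and shape matrices in a compact subset of $\Theta$.

Indeed, thin slabs have uniformly small probability, so the shortest axis is bounded below. The longest axis is then bounded above, and so is the norm of the center.

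## 3. Expansion of $\hat T_n$ and $\hat C_n$.

In this section we assume the following, which holds for normal and $t$ distributions. No moments are required.

(H) $h$ is positive and continuously differentiable on $[0,\infty)$, and $t\varphi(t)$ is strictly increasing, where $\varphi=-2h'/h$.

In particular, $h$ is strictly decreasing. Symmetry arguments of the kind used in the next lemma are familiar from the theory of the minimum covariance determinant [Butler, Davies and Jhun (1993)].

LEMMA 3.1. *Under* (H), *the function $\Lambda(r)=rp_0(r)/p_1(r)$ increases strictly and continuously from $k+2$ to $\infty$. If $P_0$ conditional on $\{d^2(x,m,V)\le c'\}$ has mean $m$ and covariance $V$, then this set is the ball $\{\|x\|^2\le r\}$ with $\Lambda(r)=c'$.*

PROOF. We have $\Lambda(r)=k/\mathbb EU$, where $U$ has density proportional to $u^{k/2-1}h(ru)$ on $[0,1]$. Furthermore,

$$r\frac{d}{dr}\mathbb EU=-\tfrac12\operatorname{Cov}\big(U,rU\varphi(rU)\big)<0.$$

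The limits of $\mathbb EU$ at $0$ and $\infty$ are $k/(k+2)$ and $0$.

Let $E$ be the ellipsoid. If $m\ne0$, reflection in $m$ gives

$$2\int_Em^\top(x-m)\,dP_0=\int_{E-m}m^\top z\,\big[h(\|m+z\|^2)-h(\|m-z\|^2)\big]dz<0.$$

So $m=0$. Take $c'V=\operatorname{diag}(s_i)$. The covariance equation requires $\int_{\|y\|\le1}(y_i^2-y_j^2)h(\sum_ls_ly_l^2)\,dy=0$. Interchanging $y_i$ and $y_j$ shows that this integral is negative if $s_i>s_j$. Hence $E$ is a ball, and the covariance equation becomes $\Lambda(r)=c'$. □

For $c>k+2$, put $r_0=\Lambda^{-1}(c)$, $\gamma=r_0/c$ and $w(x)=1\{\|x\|^2\le r_0\}$, and let

$$\beta_1=\frac{\mathbb E\,w(X)\varphi(\|X\|^2)\|X\|^2}{k},\qquad\beta_2=\frac{\mathbb E\,w(X)\varphi(\|X\|^2)\|X\|^4}{k(k+2)}.$$

THEOREM 3.1. *Suppose that* (H) *holds, that $(M_n,V_n)$ is tight in $\Theta$, and that the floors satisfy $\nu_n/n\to\nu_\infty$.*

(i) *Let $c>k+2$ and $\nu_\infty<p_0(r_0)$. With probability tending to one the iteration does not degenerate. With $D_n=\hat C_n/\gamma-I$,*

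$$\beta_1\hat T_n=\frac1n\sum_{i=1}^nw(X_i)X_i+o_P(n^{-1/2}),$$

$$\beta_2D_n+\frac{\beta_2-\gamma\beta_1}{2}\operatorname{tr}(D_n)I=\frac1n\sum_{i=1}^nw(X_i)(X_iX_i^\top-\gamma I)+o_P(n^{-1/2}).$$

*The linear maps on the left are invertible. Hence $\sqrt n(\hat T_n,D_n)$ has a centered normal limit that does not depend on the start.*

(ii) *If $k<c\le k+2$ and $\nu_\infty=0$, the fraction of observations finally retained tends to zero in probability.*

PROOF. Ellipsoids and their boundaries form Vapnik–Červonenkis classes. Uniform laws of large numbers therefore hold for their indicators, and also for these indicators times polynomials when the ellipsoids lie in a bounded region [Pollard (1984)]. We work on events of probability arbitrarily close to one on which the errors in these laws tend to zero, the start lies in a fixed compact set, and the sample is in general position.

On such events $q_1$ is bounded below and $|C_1|$ is bounded above. By Lemma 2.1, $|C_j|\le K_1q_j^{c-k}$ for all $j$ and a constant $K_1$.

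(i) We claim that $q_j$ is bounded below, uniformly in $j$ and large $n$. This is clear if $\nu_\infty>0$. Otherwise, since $h$ is bounded, nonsingularity of $C_j$ implies

$$(1-k/c)q_j\le q_{j+1}\le K_2\,q_j^{(c-k)/2}+o(1),$$

uniformly in $j$. The exponent exceeds 1. So there is a small fixed $q_*<q_1$ such that, for large $n$, this inequality excludes $q_j\in[(1-k/c)q_*,q_*]$. One step cannot jump over this interval, and a set of at least $(1-k/c)q_*n$ observations has a nonsingular covariance. By induction, $q_j>q_*$ for all $j$.

By Markov's inequality, $P_n\{d^2(x,T_j,C_j)\le c\}\ge(1-k/c)q_j$. So (K) puts all iterates in a compact set. Up to points on the boundary, the final set is $\{d^2(x,\hat T_n,\hat C_n)\le c_n\}$, where $c_n\ge c$ is bounded and $c_n>c$ only if the floor is active. Every limit point $(m,V,c')$ of $(\hat T_n,\hat C_n,c_n)$ satisfies the hypothesis of Lemma 3.1. If $c'>c$, the resulting ball has probability $\nu_\infty$ and also probability greater than $p_0(r_0)$, which is impossible. Thus $(\hat T_n,\hat C_n)\to(0,\gamma I)$, and the floor is inactive at the final value for large $n$.

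For symmetric $A$, put $y=(I+A)^{-1}(x-m)$ and $S(x,m,A)=w(y)\,(y,\ yy^\top-\gamma I)$. Writing $\hat C_n=\gamma(I+A_n)^2$, we have $\int S(x,\hat T_n,A_n)\,dP_n=0$. Near $(0,0)$ the functions $S$ form a bounded Donsker class and are continuous in $L_2(P_0)$. Therefore

$$\int S(x,\hat T_n,A_n)\,dP_0=-\int S(x,0,0)\,dP_n+o_P(n^{-1/2}).\tag{3.1}$$

On the other hand,

$$\int S(x,m,A)\,dP_0=|I+A|\int w(y)\,(y,\ yy^\top-\gamma I)\,h(\|m+y+Ay\|^2)\,dy.$$

This vanishes at $(0,0)$. By spherical symmetry its derivative there is

$$(m,A)\mapsto-\big(\beta_1m,\ 2\beta_2A+(\beta_2-\gamma\beta_1)\operatorname{tr}(A)I\big).$$

We have $\beta_1,\beta_2>0$. Since $k\gamma$ is the conditional mean of $\|X\|^2$ given $w(X)=1$, condition (H) also gives

$$(k+2)\beta_2-k\gamma\beta_1=\frac1k\mathbb E\,w(X)\varphi(\|X\|^2)\|X\|^2(\|X\|^2-k\gamma)>0.$$

So the derivative is invertible, and (3.1) gives first the rate $\sqrt n$ and then the expansions.

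(ii) If the final fraction stayed above some $\eta>0$ along a subsequence, the final value would be nonsingular and would lie in a compact set by (K). A limit point would give $\Lambda(r)=c$, contrary to Lemma 3.1. □

At the normal model the efficiencies for location and shape are $F_{k+2}(r_0)$ and $F_{k+4}(r_0)$.

## 4. Bounds for the breakdown point.

We first consider the finite sample replacement breakdown point, with a floor.

THEOREM 4.1. *Let the sample be in general position, let $n>k$, and take $\nu=\lfloor(n+k+1)/2\rfloor$. If $(M_n,V_n)$ has breakdown point $\varepsilon_n$, then the breakdown point of $(\hat T_n,\hat C_n)$ is at least $\min\{\varepsilon_n,\lfloor(n-k+1)/2\rfloor/n\}$.*

PROOF. Replace a smaller fraction of the observations. At least $\nu$ original points remain and the start lies in a compact set, so the observations in $H_1$ lie in a fixed bounded set. By Lemma 2.1, $|C_j|\le(n/\nu)^{c-k}|C_1|$ is bounded. Every $H_j$ contains $k+1$ original points, so the smallest eigenvalue of $C_j$ is bounded below. The largest is therefore bounded above. An original point $x\in H_j$ has $d^2(x,T_j,C_j)\le kn$, which bounds $T_j$. □

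The second term in the minimum is the largest value possible for affine equivariant estimators of scatter [Davies (1987)].

From now on there is no floor. Let $\mathcal P_\varepsilon$ consist of all distributions $(1-\varepsilon)P_0+\varepsilon Q$. Let $(M(\cdot),V(\cdot))$ be an affine equivariant functional that maps $\mathcal P_\varepsilon$ into a compact subset of $\Theta$ for every $\varepsilon<1/2$. We say that the iteration *resists* $\varepsilon$ if, for every sufficiently large $t$, the iterates started at $(M(P),tV(P))$ stay in a compact subset of $\Theta$, uniformly in $j$ and $P\in\mathcal P_\varepsilon$. The *breakdown point* $\varepsilon^*(c)$ is the supremum of the resisted $\varepsilon<1/2$, or 0 if there are none.

REMARK 4.1. Some lower bound on the size of the start is necessary. By (4.2) below, any point mass at the center makes the iteration implode from a small enough ball. The factor $t$ does not affect the limit distribution in Theorem 3.1.

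LEMMA 4.1. *The iteration resists $\varepsilon<1/2$ if there is a family $\mathcal E$ of ellipsoids with the following properties:*

(a) *$\inf_{E\in\mathcal E}P_0(E)>0$;*

(b) *$\{d^2(x,m,tV)\le c\}\in\mathcal E$ for large $t$, uniformly for $(m,V)$ in compact sets;*

(c) *for every $P\in\mathcal P_\varepsilon$, $H_j\in\mathcal E$ implies $H_{j+1}\in\mathcal E$.*

PROOF. For large $t$ all $H_j$ belong to $\mathcal E$, so $q_j$ is bounded below. The $C_j$ are nonsingular because $P_0$ has a density. Since $H_1$ lies in a fixed bounded set, Lemma 2.1 bounds $|C_j|$. Now apply (K). □

Define

$$b(c)=\sup_{r>0}\left\{\frac{c\,p_1(r)}r-p_0(r)\right\}.\tag{4.1}$$

THEOREM 4.2. *For every model* (1.1) *and every $c>k$,*

$$\min\left\{\frac12,\ 1-\frac1{1+c}\inf_r\Big(\frac1{p_0(r)}+\frac r{p_1(r)}\Big)\right\}\le\varepsilon^*(c)\le\min\left\{\frac12,\ \frac{b(c)}{1+b(c)}\right\}.$$

*In particular, $\varepsilon^*(c)=1/2$ for all sufficiently large $c$.*

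PROOF. Let $Q$ be the point mass at 0 and suppose $b'=\varepsilon/(1-\varepsilon)>b(c)$. By equivariance, each $H_j$ is a ball $\{\|x\|^2\le r_j\}$, with

$$r_{j+1}=\frac{c\,p_1(r_j)}{p_0(r_j)+b'}<r_j.\tag{4.2}$$

This recursion has no positive fixed point, so $r_j\to0$. This proves the upper bound.

For the lower bound, let $\mathcal E$ consist of the ellipsoids that contain the ball $\{\|x\|^2\le r\}$. Put $\tilde x=(1,x^\top)^\top$, and let $B$ be the conditional mean of $\tilde x\tilde x^\top$ given $H_j$. Then $1+d^2(x,T_j,C_j)=\tilde x^\top B^{-1}\tilde x$. If $H_j\in\mathcal E$, then $B\succeq(1-\varepsilon)\operatorname{diag}(p_0(r),p_1(r)I)$. Hence $H_{j+1}\in\mathcal E$ whenever $1/p_0(r)+r/p_1(r)\le(1-\varepsilon)(1+c)$, and Lemma 4.1 applies. □

## 5. The normal distribution on an ellipsoid.

From here on $P_0=N(0,I)$. Fix $r>0$, and write $p_0=F_k(r)$ and $p_1=F_{k+2}(r)$. With $f_k=F_k'$, we have $2rf_k(r)=2kf_{k+2}(r)=k(p_0-p_1)$. Consider the ellipsoid

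$$E(m,A)=\{x:(x-m)^\top A^{-1}(x-m)\le r\}.$$

Let $p$ be its probability, and let $z$ and $G$ be the mean and covariance of $P_0$ conditional on it. Choose coordinates in which $A=\operatorname{diag}(a_i)$. For $X\sim P_0$, put $Y=\sum_i(X_i-m_i)^2/a_i$, where subscripts now denote coordinates. Define

$$K(s)=\frac{\mathbb P(Y\le r-2s)}p,\qquad\hat K(a)=\int_0^\infty e^{-as}K(s)\,ds,\qquad\zeta(a)=\frac1{\hat K(a)}-a,$$

and

$$W(a)=a\hat K(a)=\frac a{a+\zeta(a)},\qquad\omega=W(1)\in(0,1).$$

Write $W_i=W(a_i)$. Let $\zeta[a,a']$ denote the divided difference of $\zeta$, which is $\zeta'(a)$ if $a=a'$.

We use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. A log-concave survival function $\bar F$ with $\bar F(0)=1$ satisfies $\bar F(s+t)\le\bar F(s)\bar F(t)$. Integrating over $s$ and $t$ shows that the corresponding nonnegative random variable $Z$ satisfies

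$$\mathbb EZ^2\le2(\mathbb EZ)^2.\tag{5.1}$$

The moment formulas below are in the spirit of Ruben (1962) and Tallis (1963).

LEMMA 5.1. *The function $\zeta$ is positive, nonincreasing and convex, and $a+\zeta(a)$ is increasing. Moreover,*

$$z_i=(1-W_i)m_i,\qquad G_{ij}=W_i1\{i=j\}+m_im_jW_iW_j\,\zeta[a_i,a_j].$$

PROOF. Let $\eta_i$ and $\eta_i'$ be exponential with mean $2/a_i$, all independent of each other and of $X$. Tilting by $e^{-uY/2}$ makes the $X_i-m_i$ independent normal variables with variance $a_i/(a_i+u)$ and mean $-m_ia_i/(a_i+u)$. Also $a_i/(a_i+u)=\mathbb Ee^{-u\eta_i/2}$. By uniqueness of Laplace transforms, every bounded measurable $g$ satisfies

$$\begin{aligned}\mathbb E(X_i-m_i)g(Y)&=-m_i\,\mathbb Eg(Y+\eta_i),\\ \mathbb E(X_i-m_i)(X_j-m_j)g(Y)&=1\{i=j\}\,\mathbb Eg(Y+\eta_i)+m_im_j\,\mathbb Eg(Y+\eta_i+\eta_j').\end{aligned}\tag{5.2}$$

Take $g=1_{[0,r]}$. The formulas then follow from $\mathbb EK(\eta_i/2)=W_i$ and

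$$\mathbb EK\Big(\frac{\eta_i+\eta_j'}2\Big)=a_ia_j\frac{\hat K(a_j)-\hat K(a_i)}{a_i-a_j}=W_iW_j\big(1+\zeta[a_i,a_j]\big).\tag{5.3}$$

Since $Y$ is a convex function of $X$, the function $K$ is log-concave, and $K(0)=1$. So the left side of (5.3) is at most $W_iW_j$. This holds for any positive numbers in place of $a_i$ and $a_j$, so $\zeta$ is nonincreasing.

Applying (5.1) to the log-concave density proportional to $e^{-as}K(s)$ gives $\hat K\hat K''\le2(\hat K')^2$, that is, $(1/\hat K)''\ge0$. Finally, $W<1$ and $\hat K$ is decreasing. □

The first inequality bounds the covariance in every direction, leaving a margin in the direction of the mean.

LEMMA 5.2. *If $A\succeq I+\lambda mm^\top$ and $\lambda\omega\ge1$, then*

$$G\succeq\omega\Big(I+\frac\lambda{1-\omega}zz^\top\Big),\qquad\|z\|^2\le\frac{(1-\omega)^2}{4\lambda\omega}.$$

PROOF. Coordinates with $a_i=1$ have $m_i=0$ and $W_i=\omega$, and may be omitted. For the others, $\sum_i\lambda m_i^2/(a_i-1)\le1$.

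Put $\zeta_0=\zeta(1)=(1-\omega)/\omega$, $\zeta_i=\zeta(a_i)$ and $\delta_i=-\zeta[1,a_i]$. By convexity,

$$0\le-\zeta[a_i,a_j]\le\min(\delta_i,\delta_j)\le\sqrt{\delta_i\delta_j}.$$

With $N_i=\delta_iW_i^2+\lambda(1-W_i)^2/\zeta_0$, Lemma 5.1 and the Cauchy–Schwarz inequality therefore give

$$u^\top\Big(G-\omega I-\frac\lambda{\zeta_0}zz^\top\Big)u\ge\sum_i(W_i-\omega)u_i^2-\Big(\sum_i|u_im_i|\sqrt{N_i}\Big)^2.\tag{5.4}$$

Direct calculation shows that

$$\frac{W_i-\omega}{a_i-1}=\omega\,\frac{a_i\delta_i+\zeta_i}{a_i+\zeta_i},\qquad N_i=\frac{a_i^2\delta_i+\lambda\zeta_i^2/\zeta_0}{(a_i+\zeta_i)^2}.$$

Now $a_i/(a_i+\zeta_i)\le1\le\lambda\omega$. Also $\zeta_i\le\zeta_0$ and $a_i+\zeta_i\ge1/\omega$. Comparing the numerators term by term gives $N_i\le\lambda(W_i-\omega)/(a_i-1)$. A second application of Cauchy–Schwarz shows that the right side of (5.4) is nonnegative.

For the last claim, use $(a_i+\zeta_0)^2\ge4(a_i-1)(1+\zeta_0)$:

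$$\|z\|^2\le\sum_i\frac{m_i^2\zeta_0^2}{(a_i+\zeta_0)^2}\le\frac{\zeta_0^2}{4\lambda(1+\zeta_0)}=\frac{(1-\omega)^2}{4\lambda\omega}.\qquad\square$$

The second inequality compares $p$ and $\omega$ with their values at the ball. It uses the Stein equation of the gamma distribution [Luk (1994)]. Suppose that $b>0$ and $cp_1=r(p_0+b)$, and define

$$L=\frac kr\Big(1+\frac{1+b}b\cdot\frac{p_0-p_1}{1-p_0}\Big),\qquad\Psi(a)=\frac{a-1}a\Big(1+\frac{a-1}L\Big).$$

LEMMA 5.3. *We have $L>1$. If $a_i\ge1$ and $m_i^2\le\Psi(a_i)$ for all $i$, then*

$$p\ge p_0\qquad\text{and}\qquad cp\,\omega\ge r(p+b).$$

PROOF. Let $\psi$ be bounded and Lipschitz on $[0,\infty)$, and put $g=\psi-2\psi'$. Integration by parts gives

$$a_i\psi(t)=\mathbb E\big[(a_i-1)\psi+g\big](t+\eta_i).$$

Applying this twice, and using the diagonal terms of (5.2), we obtain

$$\mathbb E\big[k\psi(Y)-Yg(Y)\big]=\sum_i\frac1{a_i}\,\mathbb E\Big[\frac{a_i-1}{a_i}\big((a_i-1)\psi+g\big)-m_i^2g\Big](Y+\eta_i+\eta_i').$$

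If $0\le g\le L\psi$ almost everywhere, the $i$th bracket is at least $(\Psi(a_i)-m_i^2)g\ge0$. In that case

$$\mathbb E\big[k\psi(Y)-Yg(Y)\big]\ge0.\tag{5.5}$$

Let $\Omega(t)=(\alpha_1-\alpha_2e^{(t-r)/2})1\{t\le r\}$ and $\bar\Omega=\int\Omega f_k$. Since $p\,\omega=\mathbb E(1-e^{(Y-r)/2})_+$, the two claims are the inequality $\mathbb E\Omega(Y)\ge\bar\Omega$ for two choices of constants:

- $(\alpha_1,\alpha_2)=(1,0)$, for which $\bar\Omega=p_0$;
- $(\alpha_1,\alpha_2)=(c/r-1,\,c/r)$, for which $\bar\Omega=b$.

In either case take

$$\psi(t)=\frac1{2tf_k(t)}\int_0^t(\Omega-\bar\Omega)f_k.$$

This function solves $k\psi-tg=\Omega-\bar\Omega$, and the formulas below show that it is bounded and Lipschitz. Also

$$\psi(r)=\frac{\bar\Omega(1-p_0)}{k(p_0-p_1)}>0.$$

By (5.5) it remains to check that $0\le g\le L\psi$.

For $t>r$,

$$\psi(t)=\frac{\bar\Omega}2\int_1^\infty s^{k/2-1}e^{t(1-s)/2}ds,\qquad g(t)=\frac{\bar\Omega}2\int_1^\infty s^{k/2}e^{t(1-s)/2}ds.$$

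Thus $g/\psi$ exceeds 1 and decreases in $t$. Its limit at $r+$ is $(k+\bar\Omega/\psi(r))/r$, which is less than $L$. In particular $L>1$.

For $t<r$,

$$\psi(t)=\frac{\alpha_1-\bar\Omega}2\int_0^1s^{k/2-1}e^{t(1-s)/2}ds-\frac{\alpha_2}ke^{(t-r)/2},\qquad g(t)=\frac{\alpha_1-\bar\Omega}2\int_0^1s^{k/2}e^{t(1-s)/2}ds.$$

Since $\psi(r)>0$, we have $\alpha_1>\bar\Omega$. Hence $g>0$ and, because $L>1$, the function $e^{-t/2}(L\psi-g)$ is decreasing. So it suffices to check the limit at $r-$, where

$$\frac g\psi=\frac1r\Big(k+\frac{\bar\Omega-\Omega(r)}{\psi(r)}\Big).$$

This is less than $k/r$ for the first choice of $\Omega$, and equal to $L$ for the second. □

## 6. The breakdown point at the normal model.

For $c\le k+2$, Lemma 3.1 gives $b(c)=0$, so that $\varepsilon^*(c)=0$. For $c>k+2$ the supremum (4.1) is positive and attained. It equals 1 at

$$c_k^*=\min_{r>0}\frac{r(1+F_k(r))}{F_{k+2}(r)}.$$

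For $k+2<c\le c_k^*$, let $b=b(c)$ and let $r$ be a maximizer in (4.1). Then $cp_1=r(p_0+b)$. Put

$$\tau=\frac{r(1+b)}c,\qquad\vartheta=\frac k{cp_0}\Big(b+(1+b)\frac{p_0-p_1}{1-p_0}\Big),\qquad\Delta=\vartheta+\frac{b(1-\tau)^2}{4p_0\tau}.\tag{6.1}$$

We call $c$ *regular* if

$$p_1\ge\frac b{1+b}\qquad\text{and}\qquad\Delta\le1.\tag{6.2}$$

LEMMA 6.1. *There is a $k_0$ such that, for $k\ge k_0$, every $c\in(k+2,c_k^*]$ is regular.*

PROOF. Put $\kappa=p_1/p_0$ and $\rho=p_0/(p_0+b)$. Then $r=c\kappa\rho$, and stationarity of $r$ gives $(c-k)(1-\kappa)\rho=2$.

Let $Z$ be a $\chi_k^2$ variable conditioned to be at most $r$. From $F_{k+4}(r)=p_1-r(p_0-p_1)/(k+2)$ we find $\mathbb EZ=k\kappa$ and

$$\operatorname{Var}Z=k\big[2\kappa-(r-k\kappa)(1-\kappa)\big]=k^2\kappa(1-\kappa)(1-\rho).$$

The first expression shows that $r-k\kappa\le2\kappa/(1-\kappa)$. By (5.1), applied to $r-Z$, we have $\operatorname{Var}Z\le(r-k\kappa)^2$ for $k\ge2$. Hence

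$$\frac{1-\rho}\kappa\le\frac4{k^2(1-\kappa)^3}.\tag{6.3}$$

It suffices to verify (6.2) eventually along sequences with $k\to\infty$ for which $\kappa$ converges and $(r-k)/\sqrt k$ is either bounded above or tends to $\infty$.

*Suppose that $(r-k)/\sqrt k$ is bounded above.* Then $p_0$ stays away from 1. The ratio $1-\kappa=2f_{k+2}(r)/F_k(r)$ is decreasing in $r$, so by Stirling's formula it is at least a constant times $k^{-1/2}$. By (6.3), $(1-\rho)/\kappa\to0$. Thus $b/p_1=(1-\rho)/(\rho\kappa)\to0$, which gives the first inequality in (6.2). Since $\kappa\rho\le\tau<1$,

$$\Delta\le\frac kc\Big(\frac{1-\rho}\rho+(1+b)\frac{1-\kappa}{1-p_0}\Big)+\frac{1-\rho}{4\rho^2\kappa}.$$

If $\kappa\to1$, this tends to 0. Otherwise $(1-\rho)/\kappa=O(k^{-2})$ and $c=k+O(1)$. Then $r\le c\kappa$ makes $p_0$ exponentially small, so that $\Delta\le k/(k+2)+O(k^{-2})<1$.

*Suppose that $(r-k)/\sqrt k\to\infty$.* Then $p_0$, $p_1$ and $\tau=p_1(1+b)/(p_0+b)$ tend to 1. Since $b\le1$, the first inequality in (6.2) holds, and $\Delta-\vartheta\to0$.

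Comparing $r$ with $r'=k+k^{2/3}$ in (4.1) gives $c/r-p_0\ge cF_{k+2}(r')/r'-1$, so $r/k\to1$. By log-concavity, the mean excess of $\chi_k^2$ over $r$ is at most its mean excess over $k$, which is $O(\sqrt k)$. Therefore

$$\frac{p_0-p_1}{1-p_0}=\frac{\mathbb E(\chi_k^2\mid\chi_k^2>r)}k-1\to0.$$

Finally, $kb/(cp_0)=(k\kappa/r)\,b/(p_0+b)\le1/(1+p_0)$. So $\limsup\Delta\le1/2$. □

THEOREM 6.1. *Let $P_0=N(0,I)$ and $c>k+2$. Suppose that $k=1$, or that $k\ge k_0$, or that $\min(c,c_k^*)$ is regular. Then*

$$\varepsilon^*(c)=\min\Big\{\frac12,\ \frac{b(c)}{1+b(c)}\Big\},\qquad b(c)=\max_{r>0}\Big\{\frac crF_{k+2}(r)-F_k(r)\Big\}.$$

PROOF. The upper bound is in Theorem 4.2. For the lower bound we construct the family $\mathcal E$ of Lemma 4.1 for all $\varepsilon$ with $\varepsilon/(1-\varepsilon)\le b$. We may assume that $c\le c_k^*$. Indeed, our families are closed under dilation about the center, so the family for $c_k^*$ also serves for larger cut-offs.

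Let $E$ be the current ellipsoid, with $p$, $z$ and $G$ as in Section 5. Let $(m',V')$ be the mean and covariance of $P\in\mathcal P_\varepsilon$ conditional on $E$, and put $v=m'-z$. The normal component has conditional weight at least $p/(p+b)$. The formula for the covariance of a mixture therefore gives, whatever the contamination,

$$V'\succeq\frac p{p+b}G+\frac pb\,vv^\top.\tag{6.4}$$

*The case $k=1$.* Let $\mathcal E$ consist of the intervals of probability at least $p_0$. Let $J=[m'-a,m'+a]$ have probability exactly $p_0$. Among sets of probability at least $p_0$, the interval $J$ minimizes the conditional mean of $(X-m')^2$. So for $E\in\mathcal E$, (6.4) gives

$$cV'\ge\frac{rp_0}{p_1}\,\mathbb E\big[(X-m')^2\mid J\big].$$

Compare $U=(X-m')^2/a^2$ with $U_0=X^2/r$. If $m'=0$ they coincide. Otherwise the ratio of their densities is proportional to $e^{-(a^2-r)u/2}\cosh(am'\sqrt u)$, which is strictly log-concave in $u$. The difference $\mathbb P(U\le u)-\mathbb P(U_0\le u)$ is therefore successively decreasing, increasing and decreasing. It vanishes at $0$, $1$ and $\infty$, so it is nonpositive on $[0,1]$. Hence

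$$\mathbb E(U\mid U\le1)\ge\mathbb E(U_0\mid U_0\le1)=\frac{p_1}{rp_0}.$$

It follows that $cV'\ge a^2$, so the next interval contains $J$ and belongs to $\mathcal E$.

*The case of regular $c$.* By Lemma 6.1 this also covers $k\ge k_0$. Put $\lambda=1+p_0/b$. Let $\mathcal E$ consist of the ellipsoids $E(m,A)$ such that, for every unit vector $u$,

$$a:=u^\top Au\ge1\qquad\text{and}\qquad(u^\top m)^2\le\min\Big\{\frac{a-1}\lambda,\ \Psi(a)\Big\}.\tag{6.5}$$

Property (a) of Lemma 4.1 follows from Lemma 5.3. Property (b) and closure under dilation hold because $\Psi$ increases to infinity. It remains to prove (c).

Let $E\in\mathcal E$. Lemma 5.3 gives $p\ge p_0$ and

$$\omega\ge\frac{r(p+b)}{cp}\ge\tau.$$

By (6.2), $\lambda\omega\ge\lambda\tau=p_1(1+b)/b\ge1$, so Lemma 5.2 applies. The next ellipsoid is $E(m',A')$ with $A'=cV'/r$. Combining these bounds with (6.4), we obtain

$$A'\succeq I+\frac\lambda{1-\omega}zz^\top+\frac{cp}{rb}vv^\top.\tag{6.6}$$

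Fix a unit vector $u$, and write $a=u^\top A'u$, $z_u=u^\top z$ and $v_u=u^\top v$. Since $cp/(rb)\ge(p+b)/(b\omega)\ge\lambda/\omega$,

$$a-1\ge\lambda\Big(\frac{z_u^2}{1-\omega}+\frac{v_u^2}\omega\Big)\ge\lambda(z_u+v_u)^2=\lambda(u^\top m')^2.$$

This proves (6.5) for $(m',A')$ unless $\Psi(a)<(a-1)/\lambda$. In that remaining case, division by $a-1$ gives $1/L+(1-1/L)/a<1/\lambda$. Therefore

$$\Psi(a)=\frac{a-1}L+\Big(1-\frac1L\Big)\Big(1-\frac1a\Big)>\frac{a-1}L+1-\frac1\lambda.$$

Note that $\vartheta=Lrb/(cp_0)$, and that $\vartheta<\Delta\le1$. By (6.6), $v_u^2/\vartheta\le(a-1)/L$. Together with the second bound of Lemma 5.2 and $\omega\ge\tau$, this gives

$$(u^\top m')^2\le\frac{v_u^2}\vartheta+\frac{z_u^2}{1-\vartheta}\le\frac{a-1}L+\frac{(1-\tau)^2}{4\lambda\tau(1-\vartheta)}.$$

The inequality $\Delta\le1$ says precisely that the last term is at most $1-1/\lambda$. Hence $(u^\top m')^2\le\Psi(a)$, and $E(m',A')\in\mathcal E$. □

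## 7. Comparison of cut-off values.

Let $\Phi$ and $\phi$ denote the standard normal distribution function and density.

COROLLARY 7.1. *At the normal model, the following hold as $k\to\infty$.*

(i) *If $(c-k)/\sqrt{2k}\to s\in(0,\infty)$, then*

$$\sqrt{k/2}\;\varepsilon^*(c)\to\max_y\{(s-y)\Phi(y)-\phi(y)\}>0.$$

(ii) *If $c/k\to x\in(1,\infty)$, then $\varepsilon^*(c)\to\min\{1/2,\,1-1/x\}$. Moreover, $c_k^*/k\to2$.*

PROOF. The function maximized in (4.1) is

$$B(r)=(c/r-1)F_k(r)-2(c/r)f_{k+2}(r),$$

which is negative for $r\ge c$. Write $r=k+y\sqrt{2k}$. For $y<0$ and $k\ge4$, the Chernoff bound $F_k(r)\le\{(r/k)e^{1-r/k}\}^{k/2}$ gives

$$B(r)\le\frac{c-r}k\,e^{1-y^2/4}.\tag{7.1}$$

In case (i), the local limit theorem shows that $\sqrt{k/2}\,B(r)\to(s-y)\Phi(y)-\phi(y)$, uniformly for bounded $y$. The limit is positive for large negative $y$, and (7.1) controls the lower tail.

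In case (ii), (7.1) disposes of $r\le k-k^{2/3}$. Elsewhere $B(r)\le(c/r-1)_+$, and $B(k+k^{2/3})\to x-1$. So $b(c)\to x-1$, which also gives $c_k^*/k\to2$. In both cases Theorem 6.1 completes the proof. □

The customary cut-off is the 0.975 quantile of $\chi_k^2$. It corresponds to $s\approx1.96$ and gives $\varepsilon^*\approx0.93/\sqrt k$. Table 1 lists rounded values for this cut-off and for $c_k^*$, together with the quantities in (6.2).

TABLE 1. *The customary cut-off (first four rows) and $c_k^*$ (last four rows).*

| $k$ | $c$ | $r$ | $b/(1+b)$ | $p_1$ | $\Delta$ | Theorem 6.1 applies |
|---|---|---|---|---|---|---|
| 1 | 5.02 | 0.9 | 0.241 | – | – | yes |
| 2 | 7.38 | 2.1 | 0.255 | 0.28 | 0.87 | yes |
| 5 | 12.83 | 5.6 | 0.227 | 0.41 | 0.75 | yes |
| 10 | 20.48 | 11.2 | 0.190 | 0.49 | 0.64 | yes |
| 1 | 8.38 | 1.3 | 0.5 | – | – | yes |
| 2 | 12.03 | 2.7 | 0.5 | 0.40 | 1.05 | no |
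| 5 | 21.81 | 6.9 | 0.5 | 0.56 | 0.92 | yes |
| 10 | 36.53 | 13.5 | 0.5 | 0.67 | 0.84 | yes |

In dimension one, clipping to convergence has breakdown point $1/2$ exactly when the cut-off is at least $\sqrt{c_1^*}\approx2.9$ standard deviations. The traditional three-sigma rule is thus just large enough.

For $k=2$ our method does not reach $c_2^*$. Theorem 4.2 shows only that the smallest cut-off giving breakdown point $1/2$ lies between 12.0 and 15.2. We conjecture that condition (6.2) can be dropped from Theorem 6.1.
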